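# A Short Pathwise Convergence Proof for the Stochastic Saddle-Point Dynamical System Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic saddle-point dynamical system (SSDS) algorithm of Esfandiari et al. trains a robust model by updating the model, the attack and their Lagrange multipliers together. Its main guarantee is that the expected model and attack converge to a saddle point. We give a one-page deterministic proof with a stronger conclusion: the iterates themselves converge, for every sequence of samples. The proof needs only three first-order relations that telescope, one expansion of a square, and compactness. The original argument uses two hypotheses that its theorem statement omits, namely a strictly convex objective and a saddle point shared by all samples. We show by counterexamples that the statement is false without either one, and we add no others. Convergence of the attack does not need strict convexity.

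## 1. Introduction

Robust learning asks for a model that performs well under the worst admissible perturbation of its inputs. Computing that perturbation afresh at every training step is expensive. Esfandiari, Balu, Ebrahimi, Vaidya, Elia and Sarkar [1] avoid the inner loop with the SSDS algorithm, which takes one normalized step in the model $x$, the attack $u$ and the multipliers $\lambda,v$. Their main theorem states that $\mathbb E[x_k]\to x^\star$ and $\mathbb E[u_k]\to u^\star$ when $\lambda^\star>0$. The result does not follow directly from convex-concave theory, because the Lagrangian is not jointly concave in $(\lambda,u)$.

The hypotheses of that theorem need care. Its formal assumption asks only for a convex objective, and read literally the theorem is false, even with one sample. The proof in [1] takes the objective to be strictly convex and uses the saddle inequalities for each sample separately. Both conditions also appear in the text around the theorem. We prove the theorem under these same conditions.

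**Contributions:** (i) We prove convergence along every sample sequence, so the proof needs no conditioning, independence or martingales. (ii) We show that the attack converges even when the objective is merely convex. (iii) We extend the argument to the epigraph form of robust learning, whose objective is linear. (iv) We show that neither of the two implicit hypotheses can be removed. The whole proof of the main theorem is in Section 7.2 and uses no result of [1].

## 2. Related Work

We discuss two lines of work: (1) saddle-point methods for robust optimization and (2) normalized subgradient methods.

**Saddle-Point Methods:** Primal-dual gradient dynamics go back to Arrow, Hurwicz and Uzawa [2], and their cycling on linear problems is classical. Ebrahimi, Elia and Vaidya [3] adapted such dynamics to robust optimization in continuous time. Postek and Shtern [4] instead pass to a convex-concave reformulation and obtain rates for averaged iterates of other algorithms.

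The closest work is [1], which contains the only earlier convergence argument for SSDS that we know. The weighted norm in Section 7.2 and the comparison with the saddle gap in (7) come from there. That paper obtains the comparison by expanding and cancelling terms inside nested expectations. We obtain it by changing one group of variables at a time, which also shows when it is strict.

**Normalized Subgradient Methods:** The step-size rule and the summed distance estimate follow the usual analysis of the primal-dual subgradient method, as in Boyd's notes [5]. Such an estimate gives $\sum_k\gamma_ka_k<\infty$ for a nonnegative error $a_k$. The argument in [1] infers $a_k\to0$, although only $\liminf a_k=0$ follows. We close this gap with a standard idea for slowly moving sequences, found for example in Alber, Iusem and Solodov [6], and we give that step in full. Normalizing a sampled gradient is known to bias it [7, 8], and our second counterexample uses this effect.

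## 3. Problem Formulation

Let $\xi\in\{1,\dots,N\}$ index the samples. An attack $u=(u^1,\dots,u^N)$ is admissible if it lies in $\mathcal U=\{u: h^i(u^i)\le0\text{ for all }i\}$. For example, $h^i(u^i)=\|u^i\|_p-\varepsilon$ gives an $\ell_p$ budget, $1\le p\le\infty$. The robust optimization problem is

$$
\mathcal{RO}:\qquad\min_x f(x)\quad\text{s.t.}\quad \mathbb E_\xi\, g(x,u,\xi)\le0\ \text{ for all }u\in\mathcal U .
$$

All functions are real-valued on Euclidean spaces and need not be differentiable. Robust learning with data $(I^i,y^i)$, weights $w$ and loss $L$ is the case

$$
x=(t,w),\qquad f(x)=t,\qquad g(x,u,\xi)=L(I^\xi+u^\xi,y^\xi,w)-t. \tag{1}
$$

Let $Z$ be the set of points $z=(x,\lambda,u,v)$ with $\lambda\ge0$ and $v=(v^1,\dots,v^N)\ge0$. The Lagrangian of sample $\xi$ is

$$
\mathcal L_\xi(x,\lambda,u,v)=f(x)+\lambda\,\ell_\xi(x,u,v),\qquad
\ell_\xi(x,u,v)=g(x,u,\xi)-\sum_{i=1}^Nv^ih^i(u^i).
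$$

A point $z^\star\in Z$ is a *saddle point* of a Lagrangian $\mathcal L$ if

$$
\mathcal L(x^\star,\lambda,u,v^\star)\le\mathcal L(z^\star)\le\mathcal L(x,\lambda^\star,u^\star,v)\qquad\text{for all }z\in Z. \tag{2}
$$

## 4. Convergence of the SSDS Algorithm

### 4.1 Algorithm Formulation

A *direction* at $z\in Z$ for the sample $\xi$ is a vector $T=(T^x,T^\lambda,T^u,T^v)$ with

$$
\begin{aligned}
T^x&=\partial f(x)+\lambda\,\partial_xg(x,u,\xi), & T^\lambda&=-\ell_\xi(x,u,v),\\
T^{u^i}&=-\partial_{u^i}g(x,u,\xi)+v^i\,\partial h^i(u^i), & T^{v^i}&=-\lambda\,h^i(u^i).
\end{aligned}
$$

Here $\partial f,\partial_xg,\partial h^i$ are any subgradients, and $(\partial_{u^i}g)_i$ is any supergradient in $u$. Starting from a fixed $z_0\in Z$, SSDS takes a direction $T_k$ at $z_k$ for the sample $\xi_k$ and sets

$$
z_{k+1}=\Pi(z_k-\alpha_kT_k),\qquad\alpha_k=\frac{\gamma_k}{\|T_k\|}. \tag{3}
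$$

The map $\Pi$ replaces $\lambda$ and each $v^i$ by its positive part, the norm is Euclidean, and

$$
\gamma_k>0,\qquad\sum_k\gamma_k=\infty,\qquad\sum_k\gamma_k^2<\infty. \tag{4}
$$

We put $\alpha_k=0$ if $T_k=0$. When the samples are random, $T_k$ is taken to be a measurable function of $(z_k,\xi_k)$. The displayed $u$-update in [1] carries no sample argument. The convergence proof there evaluates it at $\xi_k$, and that is the recursion we analyze.

**Assumption 1.** The functions $f$ and $h^i$ are convex. For each $\xi$, the function $g(x,u,\xi)$ is convex in $x$ and strictly concave in $u$.

**Assumption 2.** The point $z^\star$ is a saddle point of $\mathcal L_\xi$ for every $\xi$, and $\lambda^\star>0$.

**Remark 1.** Assumption 1 is the formal assumption of [1]. Assumption 2 combines its hypothesis $\lambda^\star>0$ with its notion of a stochastic saddle point, displayed just after its theorem and again in its supplement. A shared saddle point is a real restriction and does not follow from Assumption 1 (Section 5.2).

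**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $z_k$ satisfy (3) and (4). For every sequence $\xi_0,\xi_1,\dots$ we have $u_k\to u^\star$. If $f$ is strictly convex, then also $x_k\to x^\star$. For random samples, in particular i.i.d. ones, the corresponding limits hold in expectation:*

$$
\lim_{k\to\infty}\mathbb E[u_k]=u^\star,\qquad\text{and, for strictly convex }f,\qquad\lim_{k\to\infty}\mathbb E[x_k]=x^\star .
$$

*Proof.* See Section 7.2. ∎

The idea is as follows. Up to a summable error, every step decreases a weighted squared distance to $z^\star$, whichever sample is drawn. While $(x_k,u_k)$ is at least $\epsilon$ away from $(x^\star,u^\star)$, the decrease is at least a fixed multiple of the step length. The steps taken in that region therefore have finite total length, so late excursions into it are arbitrarily short.

### 4.2 Application to Robust Learning

In (1) the objective is linear, and $g(x,u,\xi)$ depends on only one block of $u$. The same proof still gives convergence of the weights and the attack.

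**Corollary 2.** *In the setting (1), let $L$ be strictly convex in $w$ and strictly concave in the perturbation, let each $h^i$ be convex, and let Assumption 2 hold. Suppose the samples are i.i.d. with $p_i=\mathbb P(\xi_k=i)>0$ for all $i$. Then $w_k\to w^\star$ and $u_k\to u^\star$ almost surely and in expectation.*

*Proof.* See Section 7.3. ∎

## 5. Counterexamples

Both examples satisfy Assumption 1 and work for every step sequence obeying (4).

### 5.1 SSDS without Strict Convexity

Take $N=1$, scalars $t,w,u$, and

$$
f=t,\qquad g=w^2-u^2-t,\qquad h(u)=|u|-1 .
$$

This has the form (1). Assumption 2 holds with $\lambda^\star=1$ and all other coordinates zero, since (2) reads $-\lambda u^2\le0\le w^2+v$.

Start at $t_0=\lambda_0=1$ and $w_0=u_0=v_0=0$. Then $w_k,u_k,v_k$ stay at zero, and

$$
t_{k+1}=t_k+\alpha_k(\lambda_k-1),\qquad\lambda_{k+1}=[\lambda_k-\alpha_kt_k]_+ .
$$

Put $\rho_k=t_k^2+(\lambda_k-1)^2$. Each step either multiplies $\rho_k$ by $1+\alpha_k^2$ or ends at $\lambda_{k+1}=0$, so $\rho_k\ge1$ for all $k$. The iterates are bounded by (8) below, and $\|T_k\|^2=\rho_k+\lambda_k^2$. Hence $\sum_k\alpha_k=\infty$.

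Suppose $t_k\to0$. Then eventually $|\lambda_k-1|\ge\frac12$, with a constant sign because $|\lambda_{k+1}-\lambda_k|\le\gamma_k\to0$. The $t$-update now forces $|t_k|\to\infty$, a contradiction. Thus $\mathbb E[x_k]=x_k$ does not converge to $x^\star$. This refutes the literal statement in [1].

### 5.2 SSDS without a Shared Saddle Point

Let $\xi$ be uniform on $\{1,\dots,5\}$, let $x$ and the $u^i$ be scalars, and put

$$
f(x)=\sqrt{1+x^2},\qquad g(x,u,\xi)=c_\xi(x)-\|u\|^2,\qquad h^i(u^i)=(u^i-1)^2-1,
$$

where $c_1=\dots=c_4=-1$ and $c_5(x)=(x-2)^2+3$. The objective is strictly convex, and the feasible set of $\mathcal{RO}$ is $[1,3]$. The averaged Lagrangian $\mathbb E_\xi\mathcal L_\xi$ has the saddle point $x^\star=1$, $\lambda^\star=5/(2\sqrt2)$, $u^\star=v^\star=0$.

Start with $u_0=v_0=0$. Then $T^u=T^v=0$ throughout, and $(T^x,T^\lambda)=(f'+\lambda c_\xi',\,-c_\xi)$. By convexity,

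$$
xT^x+\lambda T^\lambda\ge f(x)-1-\lambda c_\xi(0).
$$

We have $1\le\|T\|\le\sqrt2$ for $\xi\le4$. For $\xi=5$ we have $\|T\|\ge3$ and $c_5(0)=7$. Since $f\ge1$,

$$
\mathbb E_\xi\,\frac{xT^x+\lambda T^\lambda}{\|T\|}\ \ge\ \frac45\cdot\frac{f(x)-1+\lambda}{\sqrt2}-\frac15\cdot\frac{7\lambda}3\ \ge\ \frac{f(x)-1}2 .
$$

Expanding the square in (3) and applying Jensen's inequality gives, for i.i.d. samples,

$$
\mathbb E[x_{k+1}^2+\lambda_{k+1}^2]\le\mathbb E[x_k^2+\lambda_k^2]-\gamma_k\big(f(\mathbb E[x_k])-1\big)+\gamma_k^2 .
$$

Hence $\sum_k\gamma_k\big(f(\mathbb E[x_k])-1\big)<\infty$. As $f(1)>1$ and $\sum_k\gamma_k=\infty$, this rules out $\mathbb E[x_k]\to x^\star=1$.

## 6. Conclusion

Under the hypotheses used in [1], convergence of SSDS is a deterministic fact and does not depend on how the samples are chosen. Joint concavity is unnecessary because $\lambda$ and $u$ can be compared with their optimal values one after the other. Without strict convexity the attack still converges, but the epigraph variable can oscillate. Without a shared saddle point the normalized step can be biased, so a general guarantee for that case would require a modified algorithm.

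## 7. Supplementary Material

### 7.1 Saddle Points and the $\mathcal{RO}$ Problem

This subsection identifies the limit in Theorem 1 and is not used in its proof. Write $\bar g=\mathbb E_\xi g$, $\bar\ell=\mathbb E_\xi\ell_\xi$ and $\bar{\mathcal L}=\mathbb E_\xi\mathcal L_\xi$. By averaging, the point $z^\star$ of Assumption 2 satisfies (2) for $\bar{\mathcal L}$.

Varying $v$ in the right inequality gives $h^i(u^{\star i})\le0$ and $v^{\star i}h^i(u^{\star i})=0$. Varying $\lambda$ in the left inequality gives $\bar g(x^\star,u^\star)=\bar\ell(x^\star,u^\star,v^\star)=0$. Varying $u$ then gives

$$
\bar g(x^\star,u)\le\bar\ell(x^\star,u,v^\star)\le0\qquad\text{for }u\in\mathcal U.
$$

So $x^\star$ is feasible, and $u^\star$ is a worst admissible attack against it. Every feasible $x$ satisfies $f(x)\ge\bar{\mathcal L}(x,\lambda^\star,u^\star,0)\ge\bar{\mathcal L}(z^\star)=f(x^\star)$, so $x^\star$ solves $\mathcal{RO}$.

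### 7.2 Convergence Proof

We use one textbook fact: a finite convex-concave function on a product of Euclidean spaces is Lipschitz on bounded sets [9, Theorem 35.1]. Finite convex functions are a special case.

*Proof of Theorem 1.* Let $\langle\cdot,\cdot\rangle_\star$ be the Euclidean inner product with the $u$-block weighted by $\lambda^\star>0$, and let $\|\cdot\|_\star$ be its norm. Define

$$
D(z,T)=\langle T,z-z^\star\rangle_\star,\qquad
d(z)=\begin{cases}\|(x,u)-(x^\star,u^\star)\|&\text{if $f$ is strictly convex,}\\ \|u-u^\star\|&\text{otherwise.}\end{cases}
$$

We must show that $d(z_k)\to0$.

**Step 1: $D\ge0$, and $D>0$ wherever $d>0$.** Let $T$ be a direction at $z\in Z$ for a sample $\xi$, and write $\mathcal L=\mathcal L_\xi$. The function $\mathcal L$ is convex in $(x,v)$ with subgradient $(T^x,T^v)$, and affine in $\lambda$ with slope $-T^\lambda$. At $\lambda=\lambda^\star$ it is strictly concave in $u$ with supergradient $-\lambda^\star T^u$. Therefore

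$$
\begin{aligned}
\langle T^x,x-x^\star\rangle+\langle T^v,v-v^\star\rangle&\ge\mathcal L(x,\lambda,u,v)-\mathcal L(x^\star,\lambda,u,v^\star),\\
T^\lambda(\lambda-\lambda^\star)&=\mathcal L(x,\lambda^\star,u,v)-\mathcal L(x,\lambda,u,v),
\end{aligned}\tag{5}
$$

$$
\lambda^\star\langle T^u,u-u^\star\rangle\ge\mathcal L(x,\lambda^\star,u^\star,v)-\mathcal L(x,\lambda^\star,u,v), \tag{6}
$$

and (6) is strict unless $u=u^\star$. The three right-hand sides telescope, so by (2),

$$
D(z,T)\ge\mathcal L(x,\lambda^\star,u^\star,v)-\mathcal L(x^\star,\lambda,u,v^\star)\ge\mathcal L(x,\lambda^\star,u^\star,v)-\mathcal L(z^\star)\ge0. \tag{7}
$$

If $D(z,T)=0$, then $u=u^\star$, and $(x,v)$ minimizes $\mathcal L(\cdot,\lambda^\star,u^\star,\cdot)$, as $(x^\star,v^\star)$ does. This function separates in $x$ and $v$, so both $x$ and $x^\star$ minimize $f+\lambda^\star g(\cdot,u^\star,\xi)$. For strictly convex $f$ this gives $x=x^\star$. In either case $d(z)=0$.

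**Step 2: the distance estimate.** Put $C=\max\{1,\lambda^\star\}$ and $D_k=D(z_k,T_k)$. The map $\Pi$ moves no coordinate away from that of $z^\star$, and $\alpha_k\|T_k\|\le\gamma_k$. Hence

$$
\|z_{k+1}-z^\star\|_\star^2\le\|z_k-z^\star\|_\star^2-2\alpha_kD_k+C\gamma_k^2 .
$$

Summing gives, for every $n$,

$$
\|z_n-z^\star\|_\star^2+2\sum_{k<n}\alpha_kD_k\le B:=\|z_0-z^\star\|_\star^2+C\sum_{k\ge0}\gamma_k^2 . \tag{8}
$$

Since $D_k\ge0$, all iterates lie in the compact set $K=\{z\in Z:\|z-z^\star\|_\star^2\le B\}$, which does not depend on the samples.

**Step 3: the steps taken where $d\ge\epsilon$ have finite total length.** Fix $\epsilon>0$. Consider the pairs $(z,T)$ with $z\in K$, $d(z)\ge\epsilon$, and $T$ a direction at $z$ for one of the $N$ samples. These pairs form a compact set, because the Lipschitz property bounds the subgradients and their defining inequalities pass to limits. On this set $D$ is continuous and positive. Thus $T\ne0$ and $D\ge\delta\|T\|$ there, for some $\delta>0$.

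It follows that $\alpha_kD_k\ge\delta\gamma_k$ for every $k$ in $A=\{k:d(z_k)\ge\epsilon\}$, and (8) gives

$$
\sum_{k\in A}\gamma_k\le\frac B{2\delta}. \tag{9}
$$

**Step 4: convergence.** Since $\sum_k\gamma_k=\infty$, infinitely many indices lie outside $A$. For large $n$, let $m\le n$ be the last such index, so that $m\to\infty$ with $n$. Step $k$ changes $d$ by at most $\gamma_k$, and every $k$ with $m<k\le n$ belongs to $A$. Therefore

$$
d(z_n)\le\epsilon+\gamma_m+\sum_{k\in A,\ k>m}\gamma_k .
$$

The right-hand side tends to $\epsilon$ by (4) and (9). As $\epsilon$ was arbitrary, $d(z_n)\to0$. All sample paths lie in $K$, so the limits in expectation follow by bounded convergence. ∎

### 7.3 Proof for the Robust Learning Problem

*Proof of Corollary 2.* The function $g$ is still concave in $u$, so (5)–(8) hold. Fix $i$ and put $d(z)=\|(w,u^i)-(w^\star,u^{\star i})\|$.

For the sample $\xi=i$, inequality (6) is a sum over the blocks of $u$, and it is strict unless $u^i=u^{\star i}$. Also, all minimizers of

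$$
f+\lambda^\star g(\cdot,u^\star,i)=(1-\lambda^\star)t+\lambda^\star L(I^i+u^{\star i},y^i,w)
$$

have the same $w$. Step 1 therefore gives $D>0$ for this sample wherever $d>0$. Step 3, restricted to this sample, gives a nonrandom $\delta>0$ with

$$
\sum_k\gamma_k\,\mathbf 1\{d(z_k)\ge\epsilon,\ \xi_k=i\}\le\frac B{2\delta}.
$$

Since $\xi_k$ is independent of $z_k$, taking expectations yields $p_i\,\mathbb E\sum_{k\in A}\gamma_k\le B/(2\delta)$. So $\sum_{k\in A}\gamma_k$ is almost surely finite, simultaneously for all $i$ and all $\epsilon\in\{1,\frac12,\frac13,\dots\}$. Step 4 completes the proof. ∎
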